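# Critical percolation on uniform attachment substrate networks with Erdős–Rényi shortcuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bond percolation on the union of a uniform attachment graph, in which each new vertex chooses $m$ earlier vertices, and an independent Erdős–Rényi layer of shortcuts with mean degree $\lambda$. The case $m=1$ is the model of Bhamidi and Sakanaveeti, who described its subcritical phase and left the critical window open. For every fixed $m\ge1$ and $\lambda>0$ we find the threshold and the limit law of the critical component sizes. There are five regimes, with sizes of order $\sqrt n/\log n$, $\sqrt n$, $n^{1-\alpha}$, $n^{2/3}(\log n)^{-1/3}$ and $n^{2/3}$. The first two occur for $m\ge2$ and $\lambda\le\sqrt{m(m-1)}$. There the shortcuts do not move the threshold, and the transition has infinite order. In the third, the exponent varies continuously over $(1/2,2/3)$, and the limit is a pure-jump multiplicative coalescent law with random parameters. The last two have the Erdős–Rényi limit. At the threshold, the component of the first vertex has tight rank exactly in the first three regimes.

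## 1. Introduction

Static and growing random graphs become connected in different ways. In the Erdős–Rényi graph, critical components have size $n^{2/3}$ and the giant component emerges linearly [A97]. In uniformly grown graphs the transition has infinite order, and the mean cluster size stays finite at the threshold [CHKNS01, DMS01, BR05]. A network with both a growth history and homogeneous long-range edges contains both mechanisms. We ask which of them governs its phase transition.

Bhamidi and Sakanaveeti [BS26] studied such a network, a random recursive tree with Erdős–Rényi shortcuts, in order to locate its first vertex. They contract the percolation clusters of the tree into *blobs*, which the shortcuts join as a rank-one random graph. For $p<1/(\lambda+2)$ they show that each large component is one leading blob enlarged by a constant factor. They name the critical window and the supercritical phase as the next problems.

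We determine the component sizes in this window and the exponent with which the giant component emerges. We do so for all uniform attachment substrates, including those with cycles, where the substrate has a phase transition of its own.

### 1.1 Informal description of the contributions

Let each new vertex choose $m$ parents, and put
$$\lambda_*=\sqrt{m(m-1)},\qquad \lambda_{**}=\frac{m+\sqrt{9m^2-8m}}2 .$$
The threshold $p_c$ is given by
$$\frac1{p_c}=\begin{cases}2m+2\lambda_*,&\lambda\le\lambda_*,\\ 2m+\lambda+\lambda_*^2/\lambda,&\lambda>\lambda_*.\end{cases}\tag{1.1}$$
Thus for $m\ge2$ one can add about $\lambda_*n/2$ uniformly random edges without lowering it. For $\lambda>\lambda_*$ put
$$\alpha=\frac{m\lambda+\lambda_*^2}{\lambda^2+2m\lambda+\lambda_*^2}.\tag{1.2}$$
The phase diagram is as follows. The first two rows require $m\ge2$, and in them we describe the window up to an explicit right endpoint.

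| Shortcut intensity | Critical size | Window scale | Giant density at $p_c+\varepsilon$ |
|---|---|---|---|
| $\lambda<\lambda_*$ | $\sqrt n/\log n$ | $(\log n)^{-2}$ | $\exp(-\Theta(\varepsilon^{-1/2}))$ |
| $\lambda=\lambda_*$ | $\sqrt n$ | $(\log n)^{-2}$ | $\exp(-\Theta(\varepsilon^{-1/2}))$ |
| $\lambda_*<\lambda<\lambda_{**}$ | $n^{1-\alpha}$ | $n^{2\alpha-1}$ | $\varepsilon^{\alpha/(1-2\alpha)+o(1)}$ |
| $\lambda=\lambda_{**}$ | $n^{2/3}(\log n)^{-1/3}$ | $n^{-1/3}(\log n)^{2/3}$ | $\varepsilon^{1+o(1)}$ |
| $\lambda>\lambda_{**}$ | $n^{2/3}$ | $n^{-1/3}$ | $\varepsilon^{1+o(1)}$ |

In every row we obtain a scaling limit for the whole sequence of component sizes.

For the model of [BS26], $\lambda_*=0$ and $\lambda_{**}=1$. When $0<\lambda<1$, its critical components have size $n^{(\lambda+1)/(\lambda+2)}$ and its giant has density $\varepsilon^{1/\lambda+o(1)}$.

**Organization of the paper.** The model is set up in Section 2 and the theorems are stated in Section 3. Section 4 relates them to earlier work. Section 5 contains the proofs.

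## 2. Model and notation

Fix an integer $m\ge1$ and $\lambda\ge0$, with $\lambda>0$ if $m=1$. The substrate $U_n$ is the multigraph on $[n]$ in which each $v\ge2$ sends $m$ edges to independent uniform vertices of $[v-1]$. Let $H_n$ be an independent Erdős–Rényi graph with edge probability $\lambda/n$, and let $G_n=U_n\cup H_n$.

### 2.1 Percolation

Retain each edge of each layer independently with probability $p$. The components of the retained substrate are the *blobs*. Their ranked sizes are $W_{n,1}\ge W_{n,2}\ge\cdots$, and
$$S_r(n)=\sum_iW_{n,i}^r .$$
The ranked component sizes of the whole retained graph form the vector $\mathbf C_n=(C_{n,1},C_{n,2},\dots)$. Finite sequences are padded with zeros.

Put
$$p_*=\frac1{2(m+\lambda_*)},\qquad a=mp,\qquad b=\lambda_*^2p^2,\qquad Q(s)=bs^2-(1-2a)s+1 .$$
For $p<p_*$, and also for $p=p_*$ if $m\ge2$, let $\chi(p)\ge1$ be the smallest positive root of $Q$. Define
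$$\alpha(p)=a+b\chi(p)=\tfrac12-\sqrt{(\tfrac12-a)^2-b},\qquad \rho(p)=p\lambda\chi(p).$$
These will be the limiting blob susceptibility, the growth exponent of a blob, and the branching factor of the shortcuts. On $(0,p_*)$ the function $\alpha(p)$ increases from $0$ to $1/2$.

The number $y=p\chi(p)$ satisfies $1/p=2m+\lambda_*^2y+1/y$. It therefore increases from $0$ to $1/\lambda_*$, with positive derivative on $(0,p_*)$. Define $p_c$ by (1.1). If $\lambda\le\lambda_*$, then $p_c=p_*$. If $\lambda>\lambda_*$, then $p_c<p_*$ solves $\rho(p)=1$ and $\alpha(p_c)$ is given by (1.2). In that case $\alpha(p_c)>1/3$ if and only if $\lambda<\lambda_{**}$.

### 2.2 Limit objects

Let $c\in\ell^3$ be nonnegative and nonincreasing. Suppose that $\sigma>0$, or that $\sigma=0$ and $c\notin\ell^2$. Let $B$ be a Brownian motion and let $E_j$ be exponential variables of rates $c_j$, all independent. We write $\mathbf Z(\sigma,t,c)$ for the ranked lengths of the excursions above the running infimum of
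$$s\mapsto\sqrt\sigma B(s)-\frac{\sigma s^2}2+ts+\sum_jc_j\big(\mathbf 1\{E_j\le s\}-c_js\big).$$
These are the one-time laws of the eternal multiplicative coalescents of [AL98]. The Erdős–Rényi limit is $\mathbf Z(1,t,0)$. Random parameters are sampled first, independently of $B$.

The functions $\sqrt t/\sin\sqrt t$, $\cos\sqrt t$ and $\sqrt t\cot\sqrt t$ are extended analytically to $t\le0$.

## 3. Results

We begin with the threshold. Let $\theta^-(p)$ and $\theta^+(p)$ be the lower and upper limits of $\mathbb E\,C_{n,1}/n$.

**Theorem 3.1 (Threshold and order of the transition).** If $p\le p_c$, then $C_{n,1}/n\to0$ in probability. If $p>p_c$, then $\mathbb P(C_{n,1}\ge cn)\to1$ for some $c>0$. Moreover, as $\varepsilon\downarrow0$:

(a) if $m\ge2$ and $\lambda\le\lambda_*$, then $\theta^\pm(p_c+\varepsilon)=\exp(-\Theta(\varepsilon^{-1/2}))$;

(b) if $\lambda>\lambda_*$, then $\theta^\pm(p_c+\varepsilon)=\varepsilon^{\max\{1,\,\alpha/(1-2\alpha)\}+o(1)}$, with $\alpha$ as in (1.2).

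The critical limits involve the following random variables, which depend only on the substrate.

**Proposition 3.2 (Leading blobs).**

(a) Let $p<p_*$ and $\alpha=\alpha(p)>1/3$. The limits
$$\zeta_i=\lim_n n^{-\alpha}W_{n,i},\qquad \Xi=\lim_n n^{-2\alpha}\big(S_2(n)-\chi(p)n\big)$$
exist almost surely. Moreover $\sum_i\zeta_i^2=\infty$ almost surely, and $\Xi$ is not constant.

(b) Let $m\ge2$ and $p=p_*$. The limits $\zeta_i=\lim_n n^{-1/2}(\log n)W_{n,i}$ exist almost surely.

In both cases $\zeta\in\ell^3$ and all $\zeta_i>0$ almost surely, and $\zeta_1$ is not constant.

In the next two theorems, $\zeta$ and $\Xi$ are taken at $p=p_c$.

**Theorem 3.3 (Critical window for $\lambda>\lambda_*$).** Let $\lambda>\lambda_*$, $\chi=\chi(p_c)=1/(\lambda p_c)$ and $\alpha=\alpha(p_c)$. Put
$$\Gamma=1+\frac{3m}\lambda+\frac{3m(m-1)}{\lambda^2}+\frac{m(m-1)(m-2)}{\lambda^3},$$
$$L_n=\begin{cases}\chi\,n^{1-\alpha},&\lambda<\lambda_{**},\\ \chi\,n^{2/3}(\Gamma\log n)^{-1/3},&\lambda=\lambda_{**},\\ \chi\,n^{2/3}\big((1-3\alpha)/\Gamma\big)^{1/3},&\lambda>\lambda_{**}.\end{cases}$$
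Let $t\in\mathbb R$, and let the retention probability $p_n<p_*$ satisfy $\rho(p_n)=1+(t+o(1))\chi n/L_n^2$. Then, in distribution in $\ell^2$,
$$\frac{\mathbf C_n}{L_n}\Longrightarrow\begin{cases}\mathbf Z(0,\,t+\Xi,\,\zeta),&\lambda<\lambda_{**},\\ \mathbf Z(1,t,0),&\lambda\ge\lambda_{**}.\end{cases}$$

So for $\lambda_*<\lambda<\lambda_{**}$ the history of the substrate survives in the limit in two ways. It supplies the jump sizes, and it shifts the window by a random amount comparable to its width.

**Theorem 3.4 (Critical window for $\lambda\le\lambda_*$).** Let $m\ge2$ and $p_n=p_*+(t+o(1))/(\lambda_*\log^2n)$. The following limits hold in distribution in $\ell^3$.

(a) If $0\le\lambda<\lambda_*$ and $t<\pi^2$, then
$$\frac{\log n}{\sqrt n}\,\mathbf C_n\Longrightarrow\frac1{1-\lambda/\lambda_*}\,\frac{\sqrt t}{\sin\sqrt t}\;\zeta .$$

(b) If $\lambda=\lambda_*$ and $t<\pi^2/4$, then
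$$\frac{\mathbf C_n}{\sqrt n}\Longrightarrow\frac{\lambda_*p_*}{\cos\sqrt t}\;\zeta .$$

The root-finding method of [BS26] starts from the fact that the root lies in one of the few largest subcritical components. The last theorem says when this persists at criticality.

**Theorem 3.5 (Rank of the root component).** Let $p=p_c$, and let $R_n$ be the number of components at least as large as the one containing vertex $1$. If $\lambda<\lambda_{**}$, then $(R_n)$ is tight. If $\lambda\ge\lambda_{**}$, then $R_n\to\infty$ in probability.

## 4. Discussion and related work

**Percolation on growing substrates.** The infinite-order transition was found in [CHKNS01, DMS01]. For uniform attachment with $m\ge2$ and no shortcuts, the value $p_*$ and the estimate in Theorem 3.1(a) are due to Bollobás and Riordan [BR05]. We use their lower bound.

For $p<p_*$, limits of the rescaled blob sizes are known for $m=1$ [BB15, BS26]. For $m=2$, Banerjee, Bhamidi, van der Hofstad and Ray [BBHR25] obtain them together with the susceptibility, using stochastic approximation. Proposition 3.2(a) overlaps with these results. The window also requires $\Xi$, the divergence of $\sum\zeta_i^2$, and uniformity in $p$.

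Jorritsma, Maillard and Mörters [JMM25] found the order $\sqrt n/\log n$, and a window of width $(\log n)^{-2}$ with a finite endpoint, for growing graphs with independent edges. At $\lambda=0$, Theorem 3.4(a) gives a limit law on these scales for uniform attachment. The infinite-variance preferential attachment case is treated in [MS26].

**Rank-one graphs.** Contracting blobs before adding random edges is an established device [JS12, BBSW14]. We pass from blobs to critical components by the theorems of Aldous [A97] and Aldous and Limic [AL98]. Pure-jump limits with deterministic parameters appear for prescribed power-law weights in [BHL12]. Here the degrees have exponential tails, and the heavy weights are produced by growth. Lemma 5.10 is a barely subcritical form of the amplification principle of [J08] used in [BS26].

**The unchanged threshold.** Formula (1.1) resembles the emergence of an outlying eigenvalue under a rank-one perturbation [BBP05]. The flat part arises because $\chi(p_*)$ is finite. For the independent-edge models of Dubins and of [CHKNS01], finite critical susceptibility is proved in [JR12]. Their kernels differ by a constant, and they share a threshold [BJR07].

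**Method.** We control the blobs through recursions for their moments, closed by the van den Berg–Kesten–Reimer inequality [R00], in the spirit of [AN84]. The recursion for the second moment is a discrete Riccati equation, which produces the trigonometric factors in Theorem 3.4.

**Limitations and possible extensions.** We treat component sizes and not their metric structure. Theorem 3.4 stops short of the endpoints $\pi^2$ and $\pi^2/4$. Preferential attachment is not covered, since Lemma 5.1 uses independence of the parent choices. Theorem 3.5 concerns the rank of a component and does not construct a root confidence set. For $m=1$ such sets are given in [BS26, DLM26].

## 5. Proofs

Sections 5.1 and 5.2 analyze the blobs and prove Proposition 3.2. Section 5.3 treats the shortcut graph given the blobs. The theorems follow in Sections 5.4–5.6.

### 5.1 Blob moments

We consider retention probabilities $p_n$ of two kinds:

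- **(S)** $p_n=p+O(n^{-c})$ for some $p\in(0,p_*)$ and $c>0$;
- **(C)** $m\ge2$ and $\lambda_*(p_n-p_*)\log^2n\to t<\pi^2$. Here we set $p=p_*$.

Write $\alpha=\alpha(p)$, and call the sequence *heavy* if $\alpha>1/3$. Every sequence of kind (C) is heavy.

We grow the substrate with retention probability $p_n$ through times $k\le n$, and evaluate $a,b,Q$ at $p_n$. Constants $C,c>0$ do not depend on $k$ or on large $n$. For constant sequences, the estimates therefore hold for all $k$. Put
$$g(x)=\begin{cases}x^{\max\{\alpha,\,0.3\}}&\text{in (S)},\\ \sqrt x/(1+\log x)&\text{in (C)},\end{cases}\qquad \varepsilon_k=\frac{g(k)^2}{k^2}+k^{-1-c},$$
with $c$ small. In both cases $\sum_k\varepsilon_k<\infty$. Define
$$\mu_r(k)=\mathbb E S_r(k),\qquad s_k=\frac{\mu_2(k)}k,\qquad \alpha_k=a+bs_k,\qquad \ell_k=\prod_{j<k}\Big(1+\frac{\alpha_j}j\Big).$$
We often omit the time $k$, and write $\Delta$ for the increment from $k$ to $k+1$.

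Let $\mathcal F_k$ be the history up to time $k$. Let $I$ be the set of blobs joined to vertex $k+1$ by retained edges. Then
$$\Delta S_r=\Big(1+\sum_{i\in I}W_i\Big)^r-\sum_{i\in I}W_i^r.\tag{5.1}$$
For distinct blobs $i_1,\dots,i_l$, put $\pi=m(m-1)\cdots(m-l+1)\prod_j(p_nW_{i_j}/k)$. Then
$$\pi\Big(1-\frac mk\sum_jW_{i_j}\Big)\le\mathbb P(i_1,\dots,i_l\in I\mid\mathcal F_k)\le\pi.\tag{5.2}$$
The upper bound is a union bound. The lower bound comes from the event that each of these blobs is hit exactly once.

The substrate *restarted at $N$* is obtained by deleting all edges inside $[N]$. We mark its quantities by a superscript $(N)$. For $k\ge N$ it obeys (5.1), (5.2), the next lemma, and (5.4)–(5.6) below.

**Lemma 5.1 (Distinct blobs).** Let each of $E_1,\dots,E_l$ be an event of the form "a given vertex set lies in one blob" or "the blob of a given vertex has at least $j$ vertices". The probability that they all occur, in $l$ distinct blobs, is at most $\prod_i\mathbb P(E_i)$. In particular, for integers $r,r_j\ge1$,
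$$\mathbb E\sum_{i_1,\dots,i_l\text{ distinct}}\ \prod_jW_{i_j}^{r_j}\le\prod_j\mu_{r_j},\qquad \operatorname{Var}S_r\le\mu_{2r}.\tag{5.3}$$

*Proof.* The retained parent choices of different vertices are independent. Each $E_i$ is certified by the choices of the vertices in its blob, so events in distinct blobs occur disjointly. On a finite product space, the probability of disjoint occurrence is at most the product of the probabilities [R00].

Summing over tuples of vertices gives the first part of (5.3). The second follows from $S_r^2=S_{2r}+\sum_{i\ne j}W_i^rW_j^r$. ∎

By (5.1)–(5.3),
$$\mathbb E[\Delta S_2\mid\mathcal F_k]=1+\frac{2aS_2}k+\frac{b(S_2^2-S_4)}{k^2}-Y_k,\qquad Y_k\ge0,\quad \mathbb EY_k\le\frac{Cs_k\mu_3}{k^2}.\tag{5.4}$$
Taking expectations and using $0\le\operatorname{Var}S_2\le\mu_4$ gives
$$s_{k+1}=s_k+\frac{Q(s_k)-e_k}{k+1},\qquad 0\le e_k\le\frac{Cs_k\mu_4(k)}{k^2}.\tag{5.5}$$
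Put $u_k=\frac12-\alpha_k$ and $\kappa^2=b-(\frac12-a)^2$, which may be negative. Since $bQ(s_k)=u_k^2+\kappa^2$,
$$u_{k+1}=u_k-\frac{u_k^2+\kappa^2-be_k}{k+1}.\tag{5.6}$$
For $m\ge2$ we have $\kappa^2=(1+o(1))\lambda_*(p_n-p_*)$ as $p_n\to p_*$. So $\kappa^2\log^2n\to t$ in (C).

**Lemma 5.2 (Upper growth rate).** For $1\le N\le k\le n$ we have $s_k^{(N)}\le C$. There are deterministic numbers $\hat\alpha_j\ge\alpha_j^{(N)}$ such that, uniformly in $N$,
$$\prod_{j=N}^{k-1}(1+\hat\alpha_j/j)\asymp g(k/N).$$

*Proof.* In (S), the map $s\mapsto s+Q(s)/(k+1)$ is increasing on $[0,\infty)$ and fixes $\chi(p_n)$. Since $s_N^{(N)}=1$, (5.5) gives $s_k^{(N)}\le\chi(p_n)$. Take $\hat\alpha_j=\max\{\alpha(p_n),0.3\}$.

In (C), let $f(h)=\kappa\cot(\kappa h)$ and $h_k=h_0+\sum_{j=N}^{k-1}1/j$, where $h_0$ is a constant. We claim that
$$u_k^{(N)}\ge f(h_k),\qquad N\le k\le n.\tag{5.7}$$
The argument uses only that $p_n$ is close to $p_*$ and that $\kappa^2\log^2(n/N)$ lies in a fixed compact subset of $(-\infty,\pi^2)$.

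Under these conditions $|f(h)|\le C/h$ on $[h_0,h_n]$, with $C$ independent of $h_0$. Also $u_N^{(N)}=\frac12-a-b$ is close to its value at $p_*$, which is $\sqrt b-b>0$. Choose $h_0$ so that $|f|\le\min\{1/10,u_N^{(N)}\}$ on $[h_0,h_n]$. This gives (5.7) for $k=N$.

The function $q=f^2+\kappa^2$ is positive, with $f'=-q$ and $(\log q)'=-2f$. Hence
$$f(h_{k+1})\le f(h_k)-\frac{e^{-1/(5k)}}k\,q(h_k)\le f(h_k)-\frac{f(h_k)^2+\kappa^2}{k+1}.$$
The map $u\mapsto u-(u^2+\kappa^2)/(k+1)$ is increasing for $u\le1/2$, and $e_k\ge0$. So (5.7) follows from (5.6) by induction. In particular $s_k^{(N)}$ is bounded.

Take $\hat\alpha_j=\frac12-f(h_j)$. The product is then comparable to
$$\sqrt{k/N}\,\exp\Big(-\int_{h_0}^{h_k}f\Big)\asymp\sqrt{k/N}\,\frac{\kappa}{\sin(\kappa h_k)}\asymp g(k/N).\qquad∎$$

For $r\ge3$, a *lower-order sum of degree $r$* is a sum of $\prod_jW_{i_j}^{r_j}$ over distinct $i_1,\dots,i_l\in I$, where $l\ge0$, $1\le r_j\le r-2$ and $\sum_jr_j\le r$. By (5.1), $\Delta S_r$ equals
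$$r\sum_{i\in I}W_i^{r-1}\Big(1+\sum_{j\in I\setminus\{i\}}W_j\Big)\tag{5.8}$$
plus a bounded number of such sums.

**Lemma 5.3 (Moments).** We have $\mu_3(k)\le C(g(k)^3+k\log 2k)$, and $\mu_r(k)\le C_rg(k)^r$ for $r\ge4$. A lower-order sum of degree $r\ge4$ has mean at most $C_rg(k)^r\varepsilon_k$. For heavy sequences the last two assertions also hold for $r=3$, and for $N\le k$,
$$\mathbb E\sum_{i>N}W_{k,i}^3\le\mu_3^{(N)}(k)\le CNg(k/N)^3.\tag{5.9}$$

*Proof.* By (5.2) and (5.3), the mean of (5.8) is at most $r\alpha_k\mu_r/k$. The mean of a lower-order sum is at most $C\prod_j(\mu_{r_j+1}/k)$.

For $r=3$ this product is bounded. Therefore $\mu_3^{(N)}(k+1)\le(1+\hat\alpha_k/k)^3\mu_3^{(N)}(k)+C$, and
$$\mu_3^{(N)}(k)\le Cg(k/N)^3\Big(N+\sum_{j=N}^kg(j/N)^{-3}\Big).$$
This gives the assertions for $r=3$ and the second inequality in (5.9). The first inequality holds because at most $N$ blobs meet $[N]$, and all other blobs are blobs of the restarted substrate.

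Let $r\ge4$ and argue by induction. A factor with $r_j=1$ is bounded. A factor with $r_j\ge2$ is at most $C(g^{r_j+1}/k+\log2k)$. Expand the product of these bounds.

- A term with at least two factors $g^{r_j+1}/k$ is at most $Cg^{r+2}/k^2$, since $\log 2k\le Cg^2$.
- A term with one such factor is at most $C(\log2k)^rg^{r-1}/k$.
- A term with none is at most $C(\log 2k)^r$.

Since $g(k)\ge ck^{0.3}$, all of these are $O(g^r\varepsilon_k)$. Thus $\mu_r(k+1)\le(1+\hat\alpha_k/k)^r\mu_r(k)+Cg(k)^r\varepsilon_k$, which gives $\mu_r\le Cg^r$. ∎

In particular,
$$\|S_2(k)/k-s_k\|_{L^2}\le Cg(k)^2/k,\qquad e_k\le Cg(k)^4/k^2.\tag{5.10}$$

**Lemma 5.4 (Mean susceptibility).**

(a) In (S), $0\le\chi(p_n)-s_k\le Cg(k)^2/k$. If $\alpha>1/3$, then $\ell_k\asymp g(k)$. In that case $n^{1-2\alpha}(\chi(p_n)-s_n)$ and $n^{-\alpha}\ell_n$ have finite limits depending only on $p$, the second positive.

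(b) In (C), $\ell_k\asymp g(k)$. For a constant $A'>0$ independent of $t$,
$$u_n\log n\to\sqrt t\cot\sqrt t,\qquad \frac{\ell_n\log n}{\sqrt n}\to A'\frac{\sqrt t}{\sin\sqrt t}.$$

*Proof.* We use the following form of dominated convergence. If each $x_k$ is continuous in the retention probability and $|\Delta x_k|\le C\varepsilon_k$ for $k<n$, then $x_n(p_n)\to\lim_kx_k(p)$.

(a) Put $d_k=\chi(p_n)-s_k\ge0$ and $\alpha'=\alpha(p_n)$. By (5.5),
$$d_{k+1}=\Big(1-\frac{1-2\alpha'}{k+1}\Big)d_k+\frac{e_k-bd_k^2}{k+1}.$$
Drop $-bd_k^2$, replace $\alpha'$ by $\max\{\alpha',0.3\}$, and use (5.10). This gives $d_k\le Cg(k)^2/k$.

If $\alpha>1/3$, it follows that $k^{1-2\alpha'}d_k$ and $\log(\ell_k/k^{\alpha'})$ have increments $O(\varepsilon_k)$. Since $n^{\alpha'-\alpha}\to1$, the claims follow.

(b) Define $z_1=1$, $z_{k+1}=z_k/(1-u_k/(k+1))$ and $v_k=u_kz_k$. The sequence $\log(\ell_kz_k/\sqrt k)$ has increments $O(k^{-2})$. So it is bounded, and its value at $k=n$ has a limit independent of $t$. Equation (5.6) becomes
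$$\Delta z_k=\frac{v_k}{k+1-u_k},\qquad \Delta v_k=\frac{(be_k-\kappa^2)z_{k+1}}{k+1}.\tag{5.11}$$
Let $V_k=\max\{1,|v_1|,\dots,|v_k|\}$. Then $z_{k+1}\le CV_k(1+\log k)$, and hence
$$V_{k+1}\le V_k\Big(1+C(e_k+|\kappa^2|)\frac{1+\log k}k\Big).$$
Since $e_k\le C(1+\log k)^{-4}$ and $\kappa^2\log^2n$ is bounded, $V_n\le C$. Thus $z_k\le C(1+\log k)$, which gives $\ell_k\ge cg(k)$. The reverse bound is Lemma 5.2.

By dominated convergence, for every fixed $x\in(0,1]$,
$$v_1+\sum_{k<n^x}\frac{be_kz_{k+1}}{k+1}\to A,$$
where $A$ is the value of the full series at $p_*$. It is positive because $v_1>0$ and $e_k\ge0$.

The functions $x\mapsto z_{\lfloor n^x\rfloor}/\log n$ are uniformly Lipschitz up to an error $o(1)$. By (5.11), each subsequential limit $Z$ satisfies $Z(0)=0$ and $Z'(x)=A-t\int_0^xZ$. Therefore $z_n/\log n\to A\sin\sqrt t/\sqrt t$ and $v_n\to A\cos\sqrt t$. Both claims follow. ∎

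### 5.2 Blob limits

**Lemma 5.5 (Third moment for $\alpha\le1/3$).** In (S), write $y=p\chi(p)$ and
$$\Gamma(p)=1+3my+3m(m-1)y^2+m(m-1)(m-2)y^3 .$$
In probability, $S_3(n)/n\to\Gamma(p)/(1-3\alpha)$ if $\alpha<1/3$, and $S_3(n)/(n\log n)\to\Gamma(p)$ if $\alpha=1/3$.

*Proof.* Put $\hat s=S_2/k$. By (5.1) and (5.2), $\mathbb E[\Delta S_3\mid\mathcal F_k]$ equals
$$1+3a\hat s+3b\hat s^2+m(m-1)(m-2)p_n^3\hat s^3+3(a+b\hat s)S_3/k,$$
up to diagonal terms and the correction in (5.2). By (5.3), these errors have mean at most
$$C\Big(\frac{\mu_5}{k^2}+\frac{\mu_6+\mu_3^2}{k^3}\Big)=O(k^{-1/3}).$$
By (5.3), (5.10) and Lemmas 5.3 and 5.4,
$$\|\hat s-\chi(p)\|_{L^2}\le Ck^{-c},\qquad\|\hat s\|_{L^4}\le C,\qquad\|S_3/k\|_{L^2}\le C\log2k .$$
Hence $\mu_3(k+1)=(1+3\alpha/k)\mu_3(k)+\Gamma(p)+O(k^{-c})$. It follows that $\mu_3(n)\sim\Gamma(p)\sum_{k\le n}(n/k)^{3\alpha}$. Finally, $\operatorname{Var}S_3(n)\le Cg(n)^6=o(\mu_3(n)^2)$. ∎

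**Lemma 5.6 (Convergence for heavy sequences).** For a constant heavy sequence, the almost sure limits in Proposition 3.2 exist, and $\zeta\in\ell^3$. For a general heavy sequence, put $w_n=n^\alpha$ in (S) and $w_n=\frac{\sqrt n}{\log n}\frac{\sqrt t}{\sin\sqrt t}$ in (C). Then $(W_{n,i}/w_n)_i\Rightarrow\zeta$ in $\ell^3$. In (S) this holds jointly with $n^{-2\alpha}(S_2(n)-\chi(p_n)n)\Rightarrow\Xi$.

*Proof.* Let $M_2(k)=(S_2-\mu_2)/\ell_k^2$, and let $M_r(k)=S_r/\ell_k^r$ for $r\ge3$. These are bounded in $L^2$. We show that for each $r\ge2$,
$$\mathbb E\big|\mathbb E[\Delta M_r\mid\mathcal F_k]\big|\le C_r\varepsilon_k,\qquad \mathbb E\operatorname{Var}(\Delta M_r\mid\mathcal F_k)\le C_r\varepsilon_k.\tag{5.12}$$

The square $(\Delta S_r)^2$ is a bounded combination of lower-order sums of degree $2r$. Lemma 5.3 and $\ell_k\asymp g(k)$ give the variance bound.

For $r\ge3$, the conditional mean of (5.8) is $r(a+bS_2/k)S_r/k$, up to an error of $L^1$ norm at most
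$$C\big(\mu_{r+2}/k^2+\mu_r\mu_3/k^3\big)\le Cg^{r+2}/k^2.$$
Replacing $S_2/k$ by $s_k$ costs the same order, by (5.10) and Cauchy–Schwarz. So $\mathbb E[\Delta S_r\mid\mathcal F_k]=r\alpha_kS_r/k$ up to $O(g^r\varepsilon_k)$ in $L^1$.

For $r=2$, write $\tilde S=S_2-\mu_2$. By (5.4) and (5.5),
$$\mathbb E[\Delta\tilde S\mid\mathcal F_k]=\frac{2\alpha_k\tilde S}k+\frac{b(\tilde S^2-S_4)}{k^2}-Y_k+e_k .$$
The last three terms are $O(g^4/k^2)$ in $L^1$. Since $(\ell_{k+1}/\ell_k)^r=1+r\alpha_k/k+O(k^{-2})$, (5.12) follows.

For a constant sequence, (5.12) and Doob's decomposition show that each $M_r(k)$ converges almost surely. The vectors $(W_{k,i}/\ell_k)_i$ are then bounded in $\ell^3$. Any coordinatewise limit point has $r$th power sum $\lim_kM_r(k)$ for every $r\ge4$, and these sums determine a ranked sequence. With Lemma 5.4, this gives the almost sure limits.

For a general sequence, (5.12) shows that $M_r(n)-M_r(N)$ is small in probability when $N$ is large, uniformly in $n$. For fixed $N$, the law of the first $N$ steps is continuous in the retention probability. So $(M_r(n))_{r\ge2}$ converges in law to its almost sure limit under $p$.

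By (5.9), the vectors $(W_{n,i}/\ell_n)_i$ are tight in $\ell^3$. Power sums are continuous on $\ell^3$, so they identify the joint limit. Lemma 5.4 converts the normalizations. ∎

For lower bounds we need to know how much susceptibility the large blobs carry. For $x\ge1$, define
$$D_k(x)=\frac1k\sum_iW_{k,i}^2\min\{1,W_{k,i}/x\}.$$
This is at least $1/x$, decreases in $x$, and increases when blobs merge. For the rest of this subsection, $p_n=p$ is constant and heavy.

**Lemma 5.7 (Susceptibility of large blobs).** If $p<p_*$, then $\mathbb ED_k(x)\le Cx^{2-1/\alpha}$. If $p=p_*$, then for $1\le N\le k$,
$$\mathbb ED_k(x)\le C\,\frac{1+\log N}{(1+\log(k/N))^2}+C\,\frac{\sqrt{k/N}}x .$$

*Proof.* Hölder's inequality and (5.9) give $\mathbb E\sum_{j<i\le2j}W_{k,i}^2\le Cjg(k/j)^2$. Also $\mathbb EW_{k,1}^2\le Cg(k)^2$. Hence
$$\mathbb ED_k(x)\le\frac Ck\sum_{j=2^l\le N}jg(k/j)^2+\frac{CNg(k/N)^3}{kx}.$$
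This gives the second claim. For the first, take $N=\lceil kx^{-1/\alpha}\rceil$ if $k\ge x^{1/\alpha}$, and use $\mathbb ED_k(x)\le\mu_3/(kx)$ otherwise. ∎

Let $X_v(k)$ be the size of the blob of $v$ at time $k\ge v$. By (5.2) and Lemma 5.1,
$$\mathbb EX_v(k+1)\le(1+\alpha_k/k)\,\mathbb EX_v(k),\qquad \mathbb EX_v(v)\le C.\tag{5.13}$$

**Lemma 5.8 (Growth of a given blob).** For every $v$, almost surely $\liminf_kX_v(k)/\ell_k>0$. If $p<p_*$, then for each $\eta>0$ there is $\delta>0$ such that, for all $v$,
$$\mathbb P\big(X_v(k)\ge\delta(k/v)^\alpha\text{ for all }k\ge v\big)\ge1-\eta .$$

*Proof.* Write $X_k=X_v(k)$, and let $o$ be the index of this blob. It grows with conditional probability at least $pX_k/k$. Hence $\mathbb E[X_k/X_{k+1}\mid\mathcal F_k]\le1-p/(2k)$. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\big(X_k\ge\eta(k/v)^{p/2}\text{ for all }k\ge v\big)\ge1-\eta.\tag{5.14}$$

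To improve the rate, let
$$J=\mathbf 1\{o\in I\}\Big(1+\sum_{i\in I\setminus\{o\}}\min\{W_i,X_k\}\Big).$$
Then $1-X_k/X_{k+1}\ge J/X_k-J^2/X_k^2$. We have
$$\sum_{i\ne o}W_i\min\{W_i,X_k\}\ge S_2-kD_k(X_k),\qquad \frac1{X_k}\sum_iW_i\min\{W_i,X_k\}^2\le kD_k(X_k).$$
Together with (5.2), $|I|\le m$ and $1/X_k\le D_k(X_k)$, these give
$$\mathbb E[X_k/X_{k+1}\mid\mathcal F_k]\le1-\frac{\alpha_k-\delta_k}k,$$
where
$$\delta_k=C\Big(\Big|\frac{S_2}k-s_k\Big|+\frac{W_{k,1}S_2}{k^2}+D_k(X_k)\Big).$$
A second use of the maximal inequality shows that, with probability at least $1-\eta$,
$$X_k\ge\eta\,\frac{\ell_k}{\ell_v}\exp\Big(-\sum_{j=v}^{k-1}\frac{\delta_j}j\Big)\qquad\text{for all }k\ge v.\tag{5.15}$$
The first two terms of $\delta_j/j$ have mean $O(\varepsilon_j)$. It remains to bound $\sum_jD_j(X_j)/j$.

Suppose $p<p_*$. On the event in (5.14), this sum is at most $\sum_{j\ge v}D_j(\max\{1,\eta(j/v)^{p/2}\})/j$. By Lemma 5.7 the latter has mean at most $C_\eta$, uniformly in $v$. Markov's inequality and (5.15) prove both claims.

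Suppose $p=p_*$. By (5.14), almost surely $X_k\ge k^{p/4}$ eventually. Lemma 5.7 with $N=\lceil k^{1-p/4}\rceil$ gives $\mathbb ED_k(k^{p/4})\le C/\log k$. Thus $\sum_{k\ge2} D_k(X_k)/(k(\log k)^{1/4})<\infty$ almost surely. Kronecker's lemma and (5.15) now show that eventually
$$X_k\ge x_k:=\sqrt k\,\exp\big(-(\log k)^{1/4}\big).$$
Apply Lemma 5.7 again, with $N=\lceil\exp(4(\log k)^{1/4})\rceil$. For large $k$ it gives $\mathbb ED_k(x_k)\le C(\log k)^{-7/4}$. So $\sum_k\delta_k/k<\infty$ almost surely, and (5.15) completes the proof. ∎

**Lemma 5.9 (Many large blobs).** Let $p<p_*$. For each $\eta>0$ there is $\delta>0$ such that, for $1\le N\le k$,
$$\mathbb P\big(W_{k,\lceil\delta N\rceil}\ge\delta(k/N)^\alpha\big)\ge1-\eta .$$

*Proof.* Let $P(k)$ be the expected number of ordered pairs in $[N]^2$ that share a blob at time $k$. Then $P(N)=\mu_2(N)\le CN$. By (5.2), Lemma 5.1 and (5.13),
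$$\Delta P(k)\le\frac b{k^2}\Big(\sum_{v\le N}\mathbb EX_v(k)\Big)^2\le\frac{CN^2}{k^2}\Big(\frac kN\Big)^{2\alpha}.$$
Since $\alpha<1/2$, we get $P(k)\le CN$ for all $k\ge N$.

By Lemma 5.8 and Markov's inequality, there are $\delta'$ and $A$ such that the following holds with probability at least $1-\eta$. At least $N/2$ vertices of $[N]$ lie in blobs of size at least $\delta'(k/N)^\alpha$, and at most $AN$ pairs in $[N]^2$ share a blob. By Cauchy–Schwarz, these vertices occupy at least $N/(4A)$ distinct blobs. ∎

*Proof of Proposition 3.2.* The limits exist by Lemma 5.6. In case (a), Lemma 5.9 gives $\sum_i\zeta_i^2\ge\delta^3N^{1-2\alpha}$ with probability at least $1-\eta$, for every $N$. So the sum is infinite almost surely.

In both cases put $\xi_v=\liminf_kX_v(k)/\ell_k$. Each $\xi_v$ is positive by Lemma 5.8. It is therefore one of the $\zeta_i$, up to the constant normalizing factor from Lemma 5.4. By (5.13) and Fatou's lemma, $\mathbb E\xi_v\le C/\ell_v$, so $\inf_v\xi_v=0$ almost surely. Hence infinitely many $\zeta_i$, and thus all of them, are positive.

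With positive probability no edge inside $[N]$ is retained. Given this event, (5.9) bounds the mean of $\zeta_1^3$ by $CN^{1-3\alpha}$. So $\zeta_1$ takes arbitrarily small values with positive probability and is not constant.

Finally consider $\Xi$. Since $\inf_v\xi_v=0<\xi_1$, some vertex $N$ has positive probability of never joining the blob of $1$. Compare the configurations in which none, respectively all, of the edges inside $[N]$ are retained, with the same later choices. Both laws are absolutely continuous with respect to the original one.

With positive probability, $1$ and $N$ stay apart in the first configuration. On that event the two values of $S_2(k)$ differ by at least $2X_1^{(N)}(k)X_N^{(N)}(k)$. By Lemma 5.8 the two values of $\Xi$ then differ, so $\Xi$ is not constant. ∎

### 5.3 Shortcut graph on blobs

Given the blobs, distinct blobs $i,j$ are joined by retained shortcuts independently, with probability
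$$1-\exp(-\beta_nW_iW_j/n),\qquad \beta_n=-n\log(1-p_n\lambda/n)=p_n\lambda+O(1/n).$$
The *mass* of a component of this graph is the sum of its weights. We use the following known result.

**Theorem A** ([A97, Proposition 4], [AL98, Proposition 7]). For each $n$ let $x_1\ge x_2\ge\cdots$ be finitely many positive weights, and put $\sigma_r=\sum_ix_i^r$. Join $i$ and $j$ independently with probability $1-e^{-qx_ix_j}$. Suppose that, with $(\sigma,c)$ as in Section 2.2,
$$\sigma_2\to0,\qquad \frac{x_j}{\sigma_2}\to c_j\ \ \text{for each }j,\qquad\frac{\sigma_3}{\sigma_2^3}\to\sigma+\sum_jc_j^3,\qquad q-\frac1{\sigma_2}\to t .$$
Then the ranked component masses converge in distribution in $\ell^2$ to $\mathbf Z(\sigma,t,c)$.

(The version with $q-1/\sigma_2\to t$ follows from the one with equality by scaling and the Feller property [A97, Proposition 5].)

The next lemma covers the range below this window.

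**Lemma 5.10 (Barely subcritical amplification).** Let $W_1\ge W_2\ge\cdots$ be deterministic positive integers with sum $n$. Join $i$ and $j$ independently with probability $1-\exp(-\beta W_iW_j/n)$, where $\beta\ge0$ is bounded. Suppose that $(W_i/w)_i\to c$ in $\ell^3$ for some $w=w_n$, and that
$$\gamma:=1-\frac{\beta S_2}n>0,\qquad \eta:=\frac{w^2}{n\gamma}\to0 .$$
Then the mass $C(i)$ of the component of $i$ is $W_i/\gamma+o_{\mathbb P}(w/\gamma)$, for any choice of $i=i(n)$. The ranked masses multiplied by $\gamma/w$ converge to $c$ in $\ell^3$, in probability.

*Proof.* We can couple $C(i)$ below the total mass $T_i$ of a branching process in which type $i$ has a Poisson number of children of type $j$, with mean $\beta W_iW_j/n$. Conditioning on the first generation gives
$$\mathbb ET_i=\frac{W_i}\gamma,\qquad\operatorname{Var}T_i=\frac{\beta W_iS_3}{n\gamma^3}=O\Big(\eta\,\frac{w^2}{\gamma^2}\Big).$$
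Writing $|D|$ for the mass of a component $D$, we deduce
$$\mathbb E\sum_D|D|^3\le\sum_iW_i\,\mathbb ET_i^2=\frac{S_3}{\gamma^3}.\tag{5.16}$$

Put $\Sigma=\mathbb E\sum_D|D|^2=\sum_iW_i\,\mathbb EC(i)$. Reveal the graph without $i$, and then the edges at $i$. Using $1-e^{-x}\ge x-x^2$ and (5.16), we get
$$\mathbb EC(i)\ge W_i+\frac{\beta W_i}n\big(\Sigma-\mathbb ET_i^2\big)-\Big(\frac{\beta W_i}n\Big)^2\frac{S_3}{\gamma^3}.\tag{5.17}$$
Multiply by $W_i$ and sum over $i$:
$$\gamma\Sigma\ge S_2-\frac{\beta S_4}{n\gamma^2}-\frac{2\beta^2S_3^2}{n^2\gamma^3}=S_2-O(n\eta^2)=(1-o(1))S_2 .$$
Substituting this in (5.17) gives $\mathbb EC(i)\ge(1-o(1))W_i/\gamma$, uniformly in $i$. Since $C(i)\le T_i$ and $T_i$ is concentrated, the first claim follows.

Counting paths, two given blobs are connected with probability at most $\beta W_iW_j/(n\gamma)=O(\eta)$. So for fixed $K$, the first $K$ blobs lie in distinct components with high probability.

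The remaining components are also components of the graph without these $K$ blobs. By (5.16) applied to that graph, the sum of their cubed masses has mean at most $\gamma^{-3}\sum_{i>K}W_i^3$. Let $n\to\infty$ and then $K\to\infty$. ∎

When the blob statistics converge only in distribution, we apply Theorem A and Lemma 5.10 conditionally, after passing to a Skorokhod representation.

### 5.4 Proofs of Theorems 3.3 and 3.4

*Proof of Theorem 3.3.* Since $\rho'(p_c)>0$, the sequence $p_n$ is of kind (S) with $p=p_c$. Take $x_i=W_{n,i}/L_n$ and $q=\beta_nL_n^2/n$ in Theorem A. By (5.10) and Lemma 5.4, $S_2/n\to\chi$ in probability, so $\sigma_2=S_2/L_n^2\to0$. Also
$$\frac{x_j}{\sigma_2}=\frac{W_{n,j}L_n}{S_2},\qquad\frac{\sigma_3}{\sigma_2^3}=\frac{S_3L_n^3}{S_2^3},$$
$$q-\frac1{\sigma_2}=\frac{L_n^2}{S_2}\Big(\rho(p_n)-1+p_n\lambda\Big(\frac{S_2}n-\chi(p_n)\Big)+O_{\mathbb P}(1/n)\Big).$$

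Suppose $\lambda<\lambda_{**}$. By Lemma 5.6 and $p_c\lambda\chi=1$, these three quantities converge jointly to $\zeta_j$, $\sum_j\zeta_j^3$ and $t+\Xi$. Proposition 3.2 gives $\zeta\notin\ell^2$, so Theorem A applies with $\sigma=0$.

Suppose $\lambda\ge\lambda_{**}$. Then $g(n)L_n/n\to0$. We have $W_{n,1}=O_{\mathbb P}(g(n))$ and $S_2/n-\chi(p_n)=O_{\mathbb P}(g(n)^2/n)$. Hence $x_1/\sigma_2\to0$ and $q-1/\sigma_2\to t$ in probability. Since $\Gamma(p_c)=\Gamma$, Lemma 5.5 gives $\sigma_3/\sigma_2^3\to1$. Theorem A applies with $\sigma=1$ and $c=0$. ∎

*Proof of Theorem 3.4.* The sequence $p_n$ is of kind (C). We have $s_n=(\frac12-a-u_n)/b$ and $\frac12-a=\sqrt b+O(\log^{-2}n)$. Also $p_n\lambda=\sqrt b\,\lambda/\lambda_*$. With (5.10), this gives
$$\gamma=1-\frac{\beta_nS_2}n=1-\frac\lambda{\lambda_*}+\frac\lambda{\lambda_*}\,\frac{u_n}{\sqrt b}+O_{\mathbb P}(\log^{-2}n).$$
By Lemma 5.4(b), $\gamma\to1-\lambda/\lambda_*$ in case (a). In case (b),
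$$\gamma\log n\to\frac{\sqrt t\cot\sqrt t}{\lambda_*p_*},$$
which is positive because $t<\pi^2/4$.

In both cases $w_n^2/(n\gamma)=O_{\mathbb P}(1/\log n)$. Lemmas 5.6 and 5.10 give $(\gamma/w_n)\mathbf C_n\Rightarrow\zeta$ in $\ell^3$, which is the assertion. ∎

### 5.5 Proof of Theorem 3.1

Theorems 3.3 and 3.4 give $C_{n,1}=o_{\mathbb P}(n)$ at $p_c$. By monotonicity the same holds for $p<p_c$. It remains to treat $p=p_c+\varepsilon$ with $\varepsilon$ small.

*Part (a), lower bound.* Bollobás and Riordan [BR05] proved the following for the growing $m$-out graph with $m\ge2$. At $p_*+\varepsilon$ it has, with high probability, a component of size at least $e^{-C/\sqrt\varepsilon}n$.

It does not matter whether the $m$ parents are required to be distinct. For $v\ge v_0=O(1/\varepsilon)$, each of our choices gives a new retained parent with conditional probability at least $p-\varepsilon/2$. So from vertex $v_0$ on, our substrate dominates the model with distinct parents at $p_*+\varepsilon/2$. Deleting the at most $mv_0$ earlier edges divides the largest component size by at most $mv_0+1$.

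*Part (a), upper bound.* Here $\kappa\asymp\sqrt\varepsilon$. Restart the substrate at $N=\lceil e^{-1/\kappa}n\rceil$. Then $\kappa^2\log^2(n/N)\le1$, so (5.7) applies and gives
$$u_n^{(N)}\ge\kappa\cot(1+C\kappa)\ge\kappa/2 .$$
Write $s=s_n^{(N)}$. Since $p\lambda\le\sqrt b<1$ and $\frac12-a\le\sqrt b$, we get $p\lambda s\le1-\kappa/2$.

Let $D$ range over the components of the restarted substrate together with the retained shortcuts. Summing over paths of distinct blobs and using (5.3),
$$\mathbb E\sum_D|D|^2\le\sum_{j\ge0}\Big(\frac{p\lambda}n\Big)^j(ns)^{j+1}\le\frac{Cn}\kappa .$$
Each component of the original graph is a union of at most $N$ of the components $D$. So $C_{n,1}\le(N\sum_D|D|^2)^{1/2}$, and $\theta^+(p)\le C\kappa^{-1/2}e^{-1/(2\kappa)}$.

*Part (b).* Fix $p'\in(p_c,p_*)$ with $\alpha'=\alpha(p')>1/3$, and let $p_c<p<p'$. Pass to a subsequence along which the blob size of a uniform vertex converges in law, to $W^\star$ say.

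By Lemma 5.1, the number of vertices in blobs of size at least $j$ has variance at most $\mu_2(n)=O(n)$. So the empirical law converges in probability to the same limit. By monotonicity in $p$ and Lemma 5.7 at $p'$, these blob sizes are uniformly integrable. Hence $\mathbb EW^\star=\chi(p)$, and
$$D(x):=\mathbb E\big[W^\star\min\{1,W^\star/x\}\big]=\lim_n\mathbb ED_n(x)\le Cx^{2-1/\alpha'}.$$
We always have $D(x)\ge1/x$. If $\alpha=\alpha(p_c)>1/3$, apply Lemma 5.9 at $p_c$ with $N=\lfloor n(\delta/x)^{1/\alpha}\rfloor$. By monotonicity this gives $D(x)\ge cx^{2-1/\alpha}$. None of these constants depends on $p$ or on the subsequence.

We now use the rank-one case of [BJR07, Theorems 3.1 and 9.10]; see also [JS12]. It says that $C_{n,1}/n$ converges in probability to the largest solution $\theta$ of
$$\theta=\mathbb E\big[1-e^{-p\lambda\theta W^\star}\big],$$
and that $\theta>0$ when $p\lambda\,\mathbb EW^\star=\rho(p)>1$. Since $y-1+e^{-y}\asymp y\min\{1,y\}$ for $y\ge0$, this equation gives
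$$D(1/\theta)\asymp\rho(p)-1\asymp\varepsilon .$$
Therefore
$$c\,\varepsilon^{\alpha'/(1-2\alpha')}\le\theta\le C\varepsilon^{\max\{1,\,\alpha/(1-2\alpha)\}}.$$
We may choose $\alpha'$ arbitrarily close to $\max\{\alpha,1/3\}$, which completes the proof. ∎

### 5.6 Proof of Theorem 3.5

Suppose $\lambda\le\lambda_*$. By Lemma 5.8, $X_1(n)/w_n$ is bounded away from zero in probability. By Lemma 5.10, so is the size of the root component divided by $w_n/\gamma$. The $\ell^3$ convergence in Theorem 3.4 then makes $R_n$ tight.

Suppose $\lambda_*<\lambda<\lambda_{**}$. Take any $A_n\to\infty$ with $\gamma_n:=A_nn^{2\alpha-1}\to0$, and put $\beta'=(1-\gamma_n)n/S_2$. Since $\beta_nS_2/n=1+O_{\mathbb P}(n^{2\alpha-1})$, we have $\beta'\le\beta_n$ with high probability.

Thin the shortcuts to intensity $\beta'$ and apply Lemma 5.10, where now $\eta=1/A_n$. With Lemma 5.8, this shows that the root component has size at least $n^{1-\alpha}/A_n^2$ with high probability. Since $A_n$ may grow arbitrarily slowly, its size divided by $n^{1-\alpha}$ is bounded away from zero in probability. The $\ell^2$ convergence in Theorem 3.3 makes $R_n$ tight.

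Suppose $\lambda\ge\lambda_{**}$. Condition on the blobs and on all shortcuts that avoid the root blob. Let $D$ range over the resulting components outside the root blob. By Theorem 3.3, $\sum_D|D|^2=O_{\mathbb P}(L_n^2)$. The conditional mean size of the root component is therefore at most
$$W_{n,1}\Big(1+\frac{\beta_n}n\sum_D|D|^2\Big)=O_{\mathbb P}\Big(\frac{g(n)L_n^2}n\Big)=o_{\mathbb P}(L_n).$$
All coordinates of $\mathbf Z(1,0,0)$ are positive almost surely. So for every fixed $K$, the root component is smaller than $C_{n,K}$ with high probability. ∎
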